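# A Short Proof of the Walk Index Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin, Verbin and Cohen showed that the separation rank of a graph neural network with product aggregation is governed by the *walk index* of a partition of the input vertices. Their proof passes through tensor networks, a minimum cut bound, grid tensors and Hadamard powers of Gram matrices. We give a self-contained proof that needs none of these. The upper bound is one induction over layers, and the lower bound comes from rows in echelon form in the coefficient matrix of an explicit polynomial. Both bounds improve along the way. The constant in the upper bound drops from $4$ to $4/3$, and the lower bound counts walks from the entire boundary of the partition instead of an "admissible" part of it. For partitions that split off one non-isolated vertex, the new lower bound is exact at every depth $L\ge2$.

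## 1 Background and Overview

A graph neural network (GNN) combines the features of different vertices by passing messages along edges. How strongly it can couple two regions of a graph should therefore depend on how those regions are connected. Razin, Verbin and Cohen [2] made this precise for GNNs with product aggregation. They measured coupling by *separation rank*, and bounded it on both sides in terms of the number of walks that leave the boundary between the regions.

Razin's thesis [1] presents this theorem as its main theoretical contribution on expressiveness (Theorem 6 there, formalized as Theorems 7 and 8). It is the theorem we reprove. The results of the thesis on implicit regularization are independent of it and are not treated here.

To our knowledge, the argument of [1, 2] is the only existing proof. For the upper bound, it unrolls the GNN into a tree tensor network, verifies that the two compute the same function, and imports a minimum cut bound from [6]. For the lower bound, it evaluates the GNN on a grid, locates a Hadamard power of a Gram matrix among the values, and makes that matrix nonsingular using a vector rearrangement inequality. In total it uses eleven lemmas and a proposition, besides the imported bound.

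We work directly with the polynomial that the network computes. The upper bound then needs no lemma, and the lower bound needs two short ones. Graph and vertex prediction are handled together. Beyond elementary algebra and counting, the only fact taken for granted is that a nonzero real polynomial is nonzero almost everywhere.

Sections 2 and 3 set up notation and the model. Section 4 states the bounds and derives from them the theorem of [1, 2] in full. Section 5 credits the ideas we borrow, and Section 6 concludes. Appendix A contains the complete proofs of the bounds.

## 2 Preliminaries

### 2.1 Notation

Write $[N]:=\{1,\dots,N\}$. The input graph is undirected, has vertex set $\mathcal V$, and has a self-loop at every vertex. Thus the neighborhood $\mathcal N(i)$ contains $i$. For a set of vertices $\mathcal J$, let $\mathcal N(\mathcal J):=\bigcup_{j\in\mathcal J}\mathcal N(j)$. The number of length $l$ walks that start in $\mathcal J$ and end in $\mathcal J'$ is denoted $\rho_l(\mathcal J,\mathcal J')$.

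We fix $\mathcal I\subseteq\mathcal V$, and call $\mathcal I$ and $\mathcal I^c$ the two *sides*. The *boundary* is
$$\mathcal C:=\mathcal N(\mathcal I)\cap\mathcal N(\mathcal I^c),$$
the set of vertices that have a neighbor on the opposite side. Vertex $i$ carries features $\mathbf x^{(i)}\in\mathbb R^{D_x}$. We collect all features in $\mathbf X$, and those of each side in $\mathbf X_{\mathcal I}$ and $\mathbf X_{\mathcal I^c}$. "Almost all" refers to Lebesgue measure.

### 2.2 Separation Rank

**Definition 1.** Let $F(\mathbf u,\mathbf v)$ be a real function of two groups of variables. Its *separation rank* $\operatorname{sep}(F)$ is the least $R\ge0$ such that
$$F(\mathbf u,\mathbf v)=\sum_{r=1}^R g_r(\mathbf u)\,\bar g_r(\mathbf v)$$
for some real functions $g_r,\bar g_r$. For a function $f(\mathbf X)$, we write $\operatorname{sep}(f;\mathcal I)$ when the groups are $\mathbf X_{\mathcal I}$ and $\mathbf X_{\mathcal I^c}$.

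## 3 Graph Neural Networks

A GNN of depth $L\geq1$ and width $D_h$ has weights $\theta=(\mathbf W^{(1)},\dots,\mathbf W^{(L)},\mathbf W^{(o)})$. Here $\mathbf W^{(1)}$ is $D_h\times D_x$, $\mathbf W^{(o)}$ is $1\times D_h$, and the other matrices are $D_h\times D_h$. With product aggregation, it computes
$$
\mathbf h^{(0,i)}=\mathbf x^{(i)},\qquad
\mathbf h^{(l,i)}=\bigodot_{j\in\mathcal N(i)}\mathbf W^{(l)}\mathbf h^{(l-1,j)},\qquad
f_\theta(\mathbf X)=\mathbf W^{(o)}\bigodot_{t\in\mathcal T}\mathbf h^{(L,t)},
\tag{1}
$$
where $\odot$ is the entrywise product. The target set is $\mathcal T=\mathcal V$ in *graph prediction*, and a single vertex in *vertex prediction*. Throughout, $D:=\min\{D_x,D_h\}$.

## 4 Theoretical Analysis: Walk Index Bounds Without Tensor Networks

### 4.1 Overview and Implications

**Definition 2** (from [2]). The *walk index* of $\mathcal I$ is $P:=\rho_{L-1}(\mathcal C,\mathcal T)$.

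**Theorem 1** (informally stated). *At depth two or more, almost all weights satisfy*
$$\binom{D+P-1}{P}\;\le\;\operatorname{sep}(f_\theta;\mathcal I)\;\le\;D_h^{\,4P/3+1}.$$

The upper bound rests on the identity
$$
\mathbf y(\mathbf X_{\mathcal I})\odot\bar{\mathbf y}(\mathbf X_{\mathcal I^c})=\sum_{d=1}^{D_h}y_d(\mathbf X_{\mathcal I})\,\bar y_d(\mathbf X_{\mathcal I^c})\,\mathbf e_d,
\tag{2}
$$
where the $\mathbf e_d$ are the standard basis vectors. It separates the two sides at the price of a factor $D_h$, and in the hidden layers this price is paid only at boundary vertices. For the lower bound, we let every weight matrix after the first average its input. The output then factorizes, with one factor per walk.

The left side of Theorem 1 is at least $(D/P)^P$ for $P\ge1$. Hence, when $D_x\ge D_h\ge P^2\ge 1$, the logarithm of the separation rank equals $P\log D_h$ up to absolute constant factors. This holds for every graph and partition. In [1, 2], such a conclusion also requires the boundary to have a large admissible subset.

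### 4.2 Formal Presentation

**Theorem 2.** *For all weights $\theta$:*
$$
\begin{aligned}
&\text{(graph prediction)} && \operatorname{sep}(f_\theta;\mathcal I)\le D_h^{\,4P/3+1},\\
&\text{(vertex prediction)} && \operatorname{sep}(f_\theta;\mathcal I)\le D_h^{\,4P/3}.
\end{aligned}
$$

*Proof sketch (proof in Appendix A.1).* Multiply out (1) layer by layer, applying (2) at boundary vertices in odd layers. The resulting exponent counts walks of lengths $L-1,L-3,\dots$ from the boundary, and each count is at most a quarter of the one before it. ∎

**Theorem 3.** *In both graph and vertex prediction, if $L\ge2$ then for almost all $\theta$:*
$$\operatorname{sep}(f_\theta;\mathcal I)\ge\binom{D+P-1}{P}.$$
*If $L=1$, the same holds with $\min\{P,1\}$ in place of $P$.*

*Proof sketch (proof in Appendix A.2).* The separation rank of a polynomial is the rank of its coefficient matrix, so one good choice of $\theta$ suffices. With averaging weights, each walk from the boundary contributes a factor $\sum_d u_d^{p}v_d^{q}$ with $p,q\geq 1$. Once the factors are sorted by $q/p$, the nondecreasing maps $[P]\to[D]$ index linearly independent rows. ∎

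We now recover the original statement. Following [2], call $\mathcal C'$ *admissible* if $\mathcal C'=\mathcal N(\mathcal I')\cap\mathcal N(\mathcal J')$ for some $\mathcal I'\subseteq\mathcal I$ and $\mathcal J'\subseteq\mathcal I^c$, where every vertex of $\mathcal C'$ has exactly one neighbor in $\mathcal I'$ and exactly one in $\mathcal J'$.

**Corollary 1** (Theorems 7 and 8 of [1]). *For all $\theta$, $\log\operatorname{sep}(f_\theta;\mathcal I)$ is at most $(4P+1)\log D_h$ in graph prediction, and at most $4P\log D_h$ in vertex prediction. For almost all $\theta$, in both settings, every admissible $\mathcal C'$ satisfies*
$$
\log\operatorname{sep}(f_\theta;\mathcal I)\ge P'\log\alpha,\qquad
\alpha:=\begin{cases}D^{1/P'}&\text{if }L=1,\\ (D-1)/P'+1&\text{if }L\ge2,\end{cases}
$$
*where $P':=\rho_{L-1}(\mathcal C',\mathcal T)$ and the bound is read as zero if $P'=0$.*

*Proof.* The upper bounds follow from Theorem 2. There are finitely many target sets, so almost all $\theta$ satisfy Theorem 3 for all of them at once. That theorem always gives separation rank at least $1$, which settles the case $P'=0$. Otherwise $1\le P'\le P$, because $\mathcal C'\subseteq\mathcal C$. For $L=1$, Theorem 3 gives $D=\alpha^{P'}$. For $L\ge2$, it gives
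$$\binom{D+P-1}{P}=\prod_{s=1}^{P}\Big(1+\frac{D-1}{s}\Big)\ge\Big(1+\frac{D-1}{P'}\Big)^{P'}.\qquad∎$$

The bound of Theorem 3 is attained by the singleton partitions on which the edge sparsification algorithm of [2] is based.

**Corollary 2.** *Let $L\ge2$ and $\mathcal I=\{i\}$, where $i$ has a neighbor other than itself. Then $\operatorname{sep}(f_\theta;\mathcal I)=\binom{D+P-1}{P}$ for almost all $\theta$.*

*Proof.* Here $\mathcal C=\mathcal N(i)$, so $P=\rho_L(\{i\},\mathcal T)$. By induction on $l\geq1$, the embedding $\mathbf h^{(l,j)}$ is homogeneous of degree $\rho_l(\{i\},\{j\})$ in $\mathbf W^{(1)}\mathbf x^{(i)}$, with coefficients that depend only on the other vertices. Thus $f_\theta$ is a form of degree $P$ in the $D_h$ entries of $\mathbf W^{(1)}\mathbf x^{(i)}$, and also in the $D_x$ entries of $\mathbf x^{(i)}$. Expanding in the smaller set of variables gives $\binom{D+P-1}{P}$ separable terms. Theorem 3 supplies the reverse inequality. ∎

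For example, take a star with $K\geq1$ leaves and $L=2$, and let both $\mathcal I$ and $\mathcal T$ consist of the center. A nonempty admissible set comprises the center and one leaf, so the original lower bound is $(D+1)^2/4$ regardless of $K$. The true value, for almost all weights, is $\binom{D+K}{K+1}$.

**Directed edges and multiple edge types.** Our proofs also yield the extensions to these settings given in [1]. See Appendix A.3.

## 5 Related Work

**Walk index bounds.** The closest work is [1, 2], to which the model, the walk index and the form of the theorem are due. Two ideas from their proof survive in ours. The first is to charge a factor $D_h$ for an occurrence of a boundary vertex, which they do by cutting a tensor network at every layer. The second is to choose weights that copy the input in the first layer and sum coordinates in the second, while feeding the same vector to many vertices. We replace the machinery around these ideas. The observations that only odd layers need to be charged and that admissibility can be dropped (Lemma 2) appear to be new, as does Corollary 2.

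**Separation rank of neural networks.** Separation rank originates in [3], and was applied to convolutional networks in [5, 6]. Passing from one weight assignment to almost all of them through a nonzero minor is standard in this literature [4]. Powers of an inner product, and the binomial coefficient in Theorem 3, were used for self-attention in [7].

**Coefficient matrices.** The rank of a coefficient matrix is a classical measure in algebraic complexity, going back to Nisan [8]. Lemma 1 is the known equality between this rank and Saptharishi's evaluation dimension [9], and we include its proof. Lower bounding the rank by counting distinct extremal monomials is also an established method (see [10]). The sorting step in Lemma 2 is Dantzig's greedy rule for the fractional knapsack problem [11].

## 6 Conclusion

The walk index theorem follows from expanding the output of the network and inspecting its monomials. This route also sharpens the upper bound and removes the admissibility condition from the lower bound.

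**Future work.** When $D$ is fixed and $P$ grows, the lower bound is polynomial in $P$ while the upper bound is exponential. Corollary 2 shows that the lower bound is the truth for singletons. We leave open the exact value for general partitions.

## A Deferred Proofs

### A.1 Proof of Theorem 2

Let $\mathbf A$ be the adjacency matrix, with ones on its diagonal, and let $\mathbf c$ be the indicator vector of $\mathcal C$. Then $(\mathbf A^l\mathbf c)_i=\rho_l(\mathcal C,\{i\})$. Define
$$
\mathbf n^{(0)}:=0,\qquad
\mathbf n^{(l)}:=\begin{cases}\mathbf A\mathbf n^{(l-1)}+\mathbf c&\text{if $l$ is odd},\\ \mathbf A\mathbf n^{(l-1)}&\text{if $l$ is even}.\end{cases}
$$

We claim that *$\mathbf h^{(l,i)}$ is a sum of $D_h^{\,n^{(l)}_i}$ terms of the form $g(\mathbf X_{\mathcal I})\,\bar g(\mathbf X_{\mathcal I^c})\,\mathbf z$, where $g,\bar g$ are scalar, the vector $\mathbf z$ depends only on features from the side of $i$, and $\mathbf z$ is constant if $l$ is odd and $i\in\mathcal C$.*

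For $l=0$, take $\mathbf z=\mathbf x^{(i)}$. For $l\ge1$, substitute the sums from layer $l-1$ into (1) and multiply out. This gives $D_h^{\,(\mathbf A\mathbf n^{(l-1)})_i}$ terms. Each has a scalar factor of the required form and a vector factor $\bigodot_{j\in\mathcal N(i)}\mathbf W^{(l)}\mathbf z_j$. There are three cases.

- If $i\notin\mathcal C$, all its neighbors lie on its own side, so the vector factor is as required.
- If $i\in\mathcal C$ and $l$ is even, every neighbor $j$ on the opposite side belongs to $\mathcal C$. Since $l-1$ is odd, $\mathbf z_j$ is constant for these neighbors. The vector factor is again as required.
- If $i\in\mathcal C$ and $l$ is odd, group the neighbors by side and apply (2). Each term becomes $D_h$ terms with constant vector factors.

This proves the claim.

In vertex prediction with target $t$, applying $\mathbf W^{(o)}$ makes each term of $\mathbf h^{(L,t)}$ separable, so $\operatorname{sep}(f_\theta;\mathcal I)\le D_h^{\,n^{(L)}_t}$. In graph prediction, multiply out $\bigodot_t\mathbf h^{(L,t)}$ and apply (2) once more, obtaining $\operatorname{sep}(f_\theta;\mathcal I)\le D_h^{\,1+\sum_t n^{(L)}_t}$.

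It remains to bound the exponents. A boundary vertex is adjacent to itself and to a boundary vertex on the opposite side. Hence $\mathbf A\mathbf c\ge2\mathbf c$ entrywise. As $\mathbf A$ is nonnegative,
$$
\mathbf n^{(L)}=\sum_{l\in[L]\text{ odd}}\mathbf A^{L-l}\mathbf c\;\le\sum_{l\in[L]\text{ odd}}2^{1-l}\mathbf A^{L-1}\mathbf c\;\le\;\tfrac43\,\mathbf A^{L-1}\mathbf c .
$$
Summing the entries indexed by $\mathcal T$ gives $\sum_{t\in\mathcal T}n^{(L)}_t\le4P/3$. ∎

### A.2 Proof of Theorem 3

For an exponent vector $\mathbf a$, write $\mathbf u^{\mathbf a}:=\prod_d u_d^{a_d}$. The *coefficient matrix* of a polynomial $F(\mathbf u,\mathbf v)$ holds the coefficient of $\mathbf u^{\mathbf a}\mathbf v^{\mathbf b}$ in row $\mathbf a$ and column $\mathbf b$.

**Lemma 1.** *The separation rank of a polynomial $F(\mathbf u,\mathbf v)$ equals the rank of its coefficient matrix. It does not change when $F$ is multiplied by a nonzero polynomial in $\mathbf u$ alone or in $\mathbf v$ alone.*

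*Proof.* Write $F=\sum_{\mathbf a}\mathbf u^{\mathbf a}F_{\mathbf a}(\mathbf v)$ as a finite sum, and let $U$ be the span of the $F_{\mathbf a}$. The coefficient matrix has rank $\dim U$. Expanding each $F_{\mathbf a}$ in a basis of $U$ shows that $\operatorname{sep}(F)\le\dim U$.

Conversely, monomials are linearly independent functions, so the vectors $(\mathbf u^{\mathbf a})_{\mathbf a}$ span the whole coordinate space as $\mathbf u$ varies. The functions $F(\mathbf u,\cdot)$ therefore span $U$. If $F=\sum_{r=1}^R g_r\bar g_r$, they all lie in the span of $\bar g_1,\dots,\bar g_R$, so $\dim U\le R$.

Multiplication by a nonzero polynomial in $\mathbf v$ is linear and injective, so it preserves $\dim U$. The statement for $\mathbf u$ follows by symmetry. ∎

**Lemma 2.** *For positive integers $p_1,q_1,\dots,p_P,q_P$, the polynomial*
$$F(\mathbf u,\mathbf v)=\prod_{s=1}^P\ \sum_{d=1}^D u_d^{\,p_s}v_d^{\,q_s}$$
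*has separation rank at least $\binom{D+P-1}{P}$.*

*Proof.* Order the factors so that $q_s/p_s$ is nondecreasing. For $S\subseteq[P]$, let $p(S):=\sum_{s\in S}p_s$ and $q(S):=\sum_{s\in S}q_s$. Every prefix $[m]$ satisfies
$$p(S)=p([m])\quad\Longrightarrow\quad q(S)\ge q([m]).\tag{3}$$
This is trivial for $m=0$. For $m\ge1$, put $\lambda:=q_m/p_m$. Then $q_s-\lambda p_s$ is nonpositive for $s\le m$ and nonnegative for $s>m$. Hence $[m]$ minimizes $q(S)-\lambda p(S)$, which gives (3).

Expanding the product,
$$
F=\sum_{\sigma:[P]\to[D]}\mathbf u^{\mathbf a(\sigma)}\mathbf v^{\mathbf b(\sigma)},\qquad
a_d(\sigma):=p(\sigma^{-1}(d)),\quad b_d(\sigma):=q(\sigma^{-1}(d)),
$$
and no terms cancel. Let $\sigma$ be nondecreasing, and let $\tau$ be any map with $\mathbf a(\tau)=\mathbf a(\sigma)$. For each $d$, the set $\sigma^{-1}([d])$ is a prefix with the same $p$-value as $\tau^{-1}([d])$. By (3),
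$$b_1(\tau)+\dots+b_d(\tau)\;\ge\; b_1(\sigma)+\dots+b_d(\sigma)\qquad\text{for all }d\in[D].$$
So, with columns in increasing lexicographic order, the first nonzero entry of row $\mathbf a(\sigma)$ lies in column $\mathbf b(\sigma)$.

Since all $q_s$ are positive, the partial sums of $\mathbf b(\sigma)$ determine the prefixes $\sigma^{-1}([d])$, and thus determine $\sigma$. Distinct nondecreasing maps therefore give rows that begin in distinct columns, and such rows are linearly independent. There are $\binom{D+P-1}{P}$ nondecreasing maps, so Lemma 1 completes the proof. ∎

We now prove the theorem.

**One weight assignment suffices.** The output $f_\theta(\mathbf X)$ is a polynomial in $(\theta,\mathbf X)$. Its coefficient matrix with respect to $(\mathbf X_{\mathcal I},\mathbf X_{\mathcal I^c})$ can thus be taken of fixed finite size, with entries polynomial in $\theta$. A minor that is nonzero at one $\theta$ is nonzero at almost all $\theta$. By Lemma 1, we need only find one $\theta$ that meets the bound.

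**The assignment.** Let $\mathbf W^{(1)}$ have ones on its diagonal and zeros elsewhere. Set all entries of the remaining matrices, including $\mathbf W^{(o)}$, to $1/D_h$. Give every vertex of $\mathcal I$ the features $\mathbf u\in\mathbb R^D$ and every vertex of $\mathcal I^c$ the features $\mathbf v\in\mathbb R^D$, padded with zeros. Call the output $F(\mathbf u,\mathbf v)$. Any decomposition of $f_\theta$ as in Definition 1 restricts to one of $F$, so $\operatorname{sep}(f_\theta;\mathcal I)\ge\operatorname{sep}(F)$.

Let $\mu^{(l,i)}$ be the mean of the entries of $\mathbf h^{(l,i)}$. In the first layer,
$$
\mu^{(1,k)}=\frac1{D_h}\sum_{d=1}^D u_d^{\,p_k}v_d^{\,q_k},\qquad p_k:=|\mathcal N(k)\cap\mathcal I|,\quad q_k:=|\mathcal N(k)\cap\mathcal I^c|.
$$
Both exponents are positive exactly when $k\in\mathcal C$.

**Case of $L\ge2$.** For $l\ge2$, every entry of $\mathbf h^{(l,i)}$ equals $\prod_{j\in\mathcal N(i)}\mu^{(l-1,j)}$. Iterating,
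$$F=\prod_{t\in\mathcal T}\mu^{(L,t)}=\prod_{k\in\mathcal V}\big(\mu^{(1,k)}\big)^{\rho_{L-1}(\{k\},\mathcal T)}.$$
This polynomial is nonzero, which settles the case $P=0$. Suppose $P\geq 1$. Each factor with $k\notin\mathcal C$ is a nonzero polynomial in $\mathbf u$ alone or $\mathbf v$ alone, so by Lemma 1 it may be discarded. Counted with multiplicity, $P$ factors remain. Up to a nonzero constant their product has the form in Lemma 2, which gives the bound.

**Case of $L=1$.** Here $F=D_h^{-1}\sum_{d=1}^D u_d^{\,p}v_d^{\,q}$, with $p=\sum_{t\in\mathcal T}p_t$ and $q=\sum_{t\in\mathcal T}q_t$. It is nonzero, which settles the case $P=0$. If $P\geq1$, then $\mathcal T$ meets $\mathcal C$, so $p,q\ge1$. Lemma 2 with one factor gives $\operatorname{sep}(F)\ge D$. ∎

### A.3 Extension to Directed Graphs With Multiple Edge Types

In this setting, $\mathcal N(i)$ is the set of incoming neighbors of $i$, and $\mathcal C$ is the set of vertices with an incoming neighbor on the opposite side. The matrix applied along an edge in (1) may depend on the type of that edge.

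The proof of Theorem 3 applies unchanged, once all edge types are given the weights chosen in Appendix A.2. As in Corollary 1, this implies the directed lower bound of [1].

For the upper bound, let $A_{ij}=1$ if $j\in\mathcal N(i)$ and $A_{ij}=0$ otherwise. In the induction of Appendix A.1, apply (2) at boundary vertices in every layer, so that the second case is never needed. The recursion becomes $\mathbf n^{(l)}=\mathbf A\mathbf n^{(l-1)}+\mathbf c$. The exponent of $D_h$ is then $\sum_{l=1}^L\rho_{L-l}(\mathcal C,\mathcal T)$, plus one in graph prediction, which is the directed upper bound of [1]. ∎
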